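# A direct proof of the Ferris–Mangasarian error bound for monotone affine variational inequalities

Claude

*Autonomous unpublished manuscript*

For a solvable monotone affine variational inequality, Ferris and Mangasarian bounded the distance from an arbitrary point to the solution set in terms of a minimizer of a proximal quadratic program, under conditions ensuring that a minimizer exists. A short proof of their bound, including its explicit constant, is given. It applies the minimum principle for the quadratic program at two feasible points, one of which is supplied by the multipliers of a projection. Neither quadratic programming duality nor any earlier error bound is used. The same argument gives the linear bound for problems with a nondegenerate solution, and in both cases the estimate obtained is at least as sharp as the original.

Keywords: Error bounds, affine variational inequalities, minimum principle, Farkas' lemma.

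## 1. Introduction

Let $M$ be a real $n\times n$ positive semidefinite matrix, possibly nonsymmetric, let $A$ be a real $m\times n$ matrix, and put $F(v):=Mv+q$. The monotone affine variational inequality asks for an $\bar x\in X$ with

$$(v-\bar x)^{\mathrm T}F(\bar x)\ge 0,\quad \forall v\in X:=\{v\mid Av\ge b,\ v\ge 0\}. \tag{1}$$

Its solution set $\bar X$ is assumed throughout to be nonempty. Given $x\in\mathbb R^n$ and $\gamma\ge0$, Ferris and Mangasarian [5, theorem 3] estimate the distance from $x$ to $\bar X$ by means of

$$y(x)\in\arg\min_{y\in X}\ (y-x)^{\mathrm T}F(y)+\frac\gamma2\|y-x\|^2 \tag{2}$$

and the residual

$$t(x):=\big\|\big(e,\,-y(x)^{\mathrm T}e\big)_+\big\|,\qquad e:=[M+\gamma I]^{\mathrm T}(y(x)-x). \tag{3}$$

The purpose of this note is to prove their estimate directly. Bounds in terms of projection residuals appear in [8] (local) and [10] (global). For bounds in terms of gap functions see [4, chapter 6] and, for linear programs, [2].

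The proof in [5] has three layers. First, the dual of (2) is formed. Its feasibility, obtained in one case from Tucker's theorem, shows that $y(x)$ exists, and strong duality then provides a multiplier $u(x)$. Second, the residual of $(y(x),u(x))$ in a linear complementarity problem (LCP) of order $n+m$ is estimated. Third, a modified form of the Mangasarian–Shiau error bound [11, theorem 2.7] is invoked. That theorem rests in turn on a polyhedral description of the LCP solution set, going back to Adler and Gale [1], and on a quantitative version [12] of Hoffman's theorem [7].

We replace this chain by one projection. We take a polyhedron of primal–dual solutions and choose the point whose *primal part alone* is nearest to $y(x)$. Since the distance does not involve the dual variable, the multipliers of this projection include a pair $(a,\xi)\ge0$ with $Aa\ge\xi b$. Hence $(y(x)+a)/(1+\xi)$ lies in $X$ and can be substituted into the minimum principle for (2), where the residual (3) appears at once. No multiplier $u(x)$, dual quadratic program or LCP error bound is needed.

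Several ingredients are borrowed. The polyhedron is that of [11], and of [9] in the nondegenerate case; the constant of [5] is defined from its constraints. Bounding a distance through multipliers with linearly independent columns is the standard device in proofs of Hoffman's theorem (see, for example, [6, 12]). The contribution here is the use of those multipliers as a test point for (2).

Section 2 defines the constants and shows that $y(x)$ exists. Section 3 proves the general bound (theorem 2) and its nondegenerate form (theorem 3). The upper semicontinuity theorem of [5] is a separate result and is not treated.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the 1-norm, and $v_+$ is $v$ with its negative components replaced by zero. We write $R$ for the positive semidefinite square root of $\frac12(M+M^{\mathrm T})$, so that $v^{\mathrm T}Mv=\|Rv\|^2$.

## 2. Preliminary background

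Besides linear programming duality, we use two textbook facts.

**(A)** [13, sections 8 and 19] An unbounded closed convex set contains a ray. The image of a nonempty polyhedron under an affine map is a polyhedron, and hence closed. The direction of any ray in the image is the image, under the linear part of the map, of a recession direction of the polyhedron.

**(B)** (Farkas–Carathéodory; see [14, chapter 7].) Let a polyhedron be given by finitely many affine constraints $g_i\ge0$ or $g_i=0$. Let the affine function $g$ be nonnegative on it and zero at one of its points. Then $g=\sum_i\lambda_ig_i$ identically, where $\lambda_i\ge0$ for the inequalities and the gradients $\nabla g_i$ with $\lambda_i\ne0$ are linearly independent.

To define the constants, let

$$N:=\begin{bmatrix}M&-A^{\mathrm T}\\A&0\end{bmatrix},\quad p:=\begin{bmatrix}q\\-b\end{bmatrix},\quad \hat N:=\tfrac12(N+N^{\mathrm T})=\begin{bmatrix}R^2&0\\0&0\end{bmatrix},\quad k:=n+m,$$

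and let $S$ be the set of $z=(v,u)\in\mathbb R^n\times\mathbb R^m$ satisfying

$$z\ge0,\quad Nz+p\ge0,\quad z^{\mathrm T}(Nz+p)=v^{\mathrm T}F(v)-b^{\mathrm T}u=0.$$

These are the primal–dual optimality conditions for $v$ to minimize the linear function with gradient $F(v)$ over $X$. Thus $\bar X$ is the set of $v$-parts of points of $S$.

Fix $\bar z=(\bar x,\bar u)\in S$ and put $d:=2\hat N\bar z+p=(2R^2\bar x+q,\,-b)$. Expanding the quadratic $z^{\mathrm T}(Nz+p)$ about $\bar z$ gives

$$z^{\mathrm T}(Nz+p)=d^{\mathrm T}(z-\bar z)+\|R(v-\bar x)\|^2,\quad\forall z=(v,u), \tag{4}$$

and (1) gives

$$\|R(v-\bar x)\|^2=(v-\bar x)^{\mathrm T}(F(v)-F(\bar x))\le(v-\bar x)^{\mathrm T}F(v),\quad\forall v\in X. \tag{5}$$

For $v\in\bar X$ the right side of (5) is nonpositive, so $Rv=R\bar x$. Hence $d$ does not depend on the choice of $\bar z$.

The constants $\nu(N,p)$ and $\tau(N,p)$ of [5] are

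$$\nu:=\min_{z\in S}\|(1,z,Nz+p)\|,$$

$$\tau:=\sup\left\{\|(\alpha,\beta,\xi,\eta)\|\ \middle|\ \begin{array}{l}\|N^{\mathrm T}\alpha+\beta-\xi d+\hat N^{1/2}\eta\|_1=1,\quad(\alpha,\beta,\xi)\ge0,\\ \text{the columns of }[N^{\mathrm T}\ I\ d\ \hat N^{1/2}]\text{ having nonzero}\\ \text{coefficients are linearly independent}\end{array}\right\}. \tag{6}$$

The supremum is finite because there are finitely many sets of independent columns. We let $\tau_0$ be the same supremum restricted to $\eta=0$, and put $\nu_0:=\min_{v\in\bar X}\|(1,v)\|$. Clearly $1\le\nu_0\le\nu$.

The existence of $y(x)$ follows from a recession argument of the classical kind; compare Eaves [3].

LEMMA 1

Let $x\in\mathbb R^n$ and $\gamma\ge0$. The minimum in (2) is attained under each of the following conditions:

(i) $\gamma>0$;

(ii) $F(x)\ge A^{\mathrm T}u$ for some $u\ge0$;

(iii) the only $r\ge0$ with $Ar\ge0$ and $(M+M^{\mathrm T})r=0$ is $r=0$.

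*Proof*

Let $G:=(R^2+\frac\gamma2I)^{1/2}$. The map $y\mapsto(s,\theta):=(G(y-x),\,F(x)^{\mathrm T}(y-x))$ takes $X$ onto a polyhedron and turns the objective of (2) into $\|s\|^2+\theta$. If the minimum is not attained, a level set of this function on that polyhedron is unbounded. It therefore contains a ray, whose direction can only be $(0,-1)$. By (A) there is an $r\ge0$ with

$$Ar\ge0,\quad Gr=0,\quad F(x)^{\mathrm T}r=-1.$$

Since $r\ne0$, the equation $Gr=0$ forces $\gamma=0$ and $Rr=0$, so (i) and (iii) fail. Condition (ii) also fails, since it would give $F(x)^{\mathrm T}r\ge u^{\mathrm T}Ar\ge0$. □

## 3. Error bounds from the minimum principle

Inequality (8) below is theorem 3 of [5], with the same hypotheses and the same constant.

THEOREM 2

(*Global error bound*)

Let $M$ be positive semidefinite, let (1) be solvable, and let $x\in\mathbb R^n$ and $\gamma\ge0$. Suppose that the minimum in (2) is attained, as it is under any of (i)–(iii). Then for each minimizer $y(x)$ there is an $x^*\in\bar X$ with

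$$\|y(x)-x^*\|\le\sqrt n\,\tau\,\big(t(x)^2+\nu_0t(x)\big)^{1/2}. \tag{7}$$

In particular,

$$\|x-x^*\|\le\sqrt{k\nu}\;\tau\,\big(t(x)+t(x)^{1/2}\big)+\|y(x)-x\|. \tag{8}$$

*Proof*

Write $y=y(x)$ and $t=t(x)$. The objective of (2) has gradient $F(y)+e$ at $y$, so the minimum principle reads $(v-y)^{\mathrm T}(F(y)+e)\ge0$ for all $v\in X$. Whenever $(a,\xi)\ge0$ and $Aa\ge\xi b$, the point $v=(y+a)/(1+\xi)$ lies in $X$, and therefore

$$(\xi y-a)^{\mathrm T}F(y)\le a^{\mathrm T}e+\xi(-y^{\mathrm T}e)\le t\,\|(a,\xi)\|. \tag{9}$$

Choose $\bar z=(\bar x,\bar u)\in S$ with $\|(1,\bar x)\|=\nu_0$. By (5), and by (9) with $(a,\xi)=(\bar x,1)$,

$$\|R(y-\bar x)\|^2\le\nu_0t. \tag{10}$$

Now consider the polyhedron

$$P:=\{z\mid Nz+p\ge0,\ \ z\ge0,\ \ d^{\mathrm T}(z-\bar z)\le0,\ \ \hat N^{1/2}(z-\bar z)=0\}.$$

It contains $\bar z$, and (4) shows that $P\subset S$. By (A), among the $v$-parts of points of $P$ there is one, $x^*\in\bar X$, nearest to $y$. Put $h:=x^*-y$. We may assume $h\ne0$, since otherwise (7) is trivial.

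The function $(v,u)\mapsto h^{\mathrm T}(v-x^*)$ is nonnegative on $P$ and vanishes at a point of $P$. By (B), for all $z=(v,u)\in\mathbb R^k$,

$$h^{\mathrm T}(v-x^*)=\alpha^{\mathrm T}(Nz+p)+\beta^{\mathrm T}z-\xi d^{\mathrm T}(z-\bar z)+\eta^{\mathrm T}\hat N^{1/2}(z-\bar z), \tag{11}$$

where the multipliers satisfy the sign and independence conditions in (6). Comparing gradients gives

$$\begin{bmatrix}h\\0\end{bmatrix}=N^{\mathrm T}\alpha+\beta-\xi d+\hat N^{1/2}\eta, \tag{12}$$

so that $\|(\alpha,\beta,\xi,\eta)\|\le\tau\|h\|_1\le\sqrt n\,\tau\|h\|$. Let $a$ consist of the first $n$ components of $\alpha$. The last $m$ rows of (12) say that $Aa-\xi b$ equals the last $m$ components of $\beta$. Thus $Aa\ge\xi b$, and (9) applies to $(a,\xi)$.

Finally, evaluate (11) at $z=(y,0)$, where its left side is $-\|h\|^2$. Since $y\in X$, we have $\alpha^{\mathrm T}(Nz+p)\ge a^{\mathrm T}F(y)$ and $\beta^{\mathrm T}z\ge0$. By (4), $d^{\mathrm T}(z-\bar z)\le y^{\mathrm T}F(y)$. Together with (9), (10) and the Cauchy–Schwarz inequality, this yields

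$$\begin{aligned}\|h\|^2&\le(\xi y-a)^{\mathrm T}F(y)+\|\eta\|\,\|R(y-\bar x)\|\\&\le t\,\|(a,\xi)\|+(\nu_0t)^{1/2}\|\eta\|\\&\le(t^2+\nu_0t)^{1/2}\,\sqrt n\,\tau\,\|h\|.\end{aligned} \tag{13}$$

Dividing by $\|h\|$ proves (7). The triangle inequality then gives (8), because $n\le k$ and $1\le\nu_0\le\nu$. □

*Remark*

No factor smaller than one can be placed on the right of (7) for all problems. Take $n=1$, $m=0$, $M=1$, $q=0$, $\gamma=0$ and $x>0$. Then $\bar X=\{0\}$, $y=x/2$, $t=y^2$ and $\tau=\nu_0=1$. Inequality (7) reads $y\le y(1+y^2)^{1/2}$, and the ratio of its sides tends to one as $x\to0$.

When there is a nondegenerate solution, the equation in the definition of $P$ can be dropped, as in [9]. This gives theorem 6 of [5], with $\sqrt n$ in place of $\sqrt k$.

THEOREM 3

(*Global error bound in the nondegenerate case*)

In addition to the hypotheses of theorem 2, suppose that some $\bar z\in S$ satisfies $\bar z+N\bar z+p>0$. Then for each minimizer $y(x)$ there is an $x^*\in\bar X$ with

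$$\|x-x^*\|\le\sqrt n\,\tau_0\,t(x)+\|y(x)-x\|.$$

*Proof*

Define $P$ using this $\bar z$, omitting the equation $\hat N^{1/2}(z-\bar z)=0$. For $z\in P$ put $w:=Nz+p$ and $\bar w:=N\bar z+p$. Since $d=\bar w+N^{\mathrm T}\bar z$ and $\bar z^{\mathrm T}\bar w=0$,

$$0\ge d^{\mathrm T}(z-\bar z)=\bar w^{\mathrm T}z+\bar z^{\mathrm T}w.$$

All four vectors on the right are nonnegative and $\bar z+\bar w>0$, so $z_iw_i=0$ for every $i$. Thus again $\bar z\in P\subset S$. The projection argument of theorem 2 now applies with $\eta=0$, so that $\tau_0$ replaces $\tau$ and (10) is not needed. Inequality (13) becomes $\|h\|^2\le t\|(a,\xi)\|\le\sqrt n\,\tau_0\,t\,\|h\|$, and the triangle inequality completes the proof. □

## 4. Conclusion

For a solvable monotone affine variational inequality, both error bounds of Ferris and Mangasarian follow from one projection and the minimum principle, whenever the proximal subproblem has a minimizer. Measuring distance in the primal variable alone removes the need for a dual solution of the subproblem and for an LCP error bound. It also lowers the dimension factor from $\sqrt{n+m}$ to $\sqrt n$ and replaces $\nu$, which involves multipliers and slacks, by $\nu_0$, which depends only on the solution set.
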